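# A Fredholm Alternative for Calmness of Convex Systems under Compact Perturbations

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C31, 47A53.

*Key words and phrases.* calmness, convex systems, semi-Fredholm property, constraint qualifications.

**Abstract**

We study calmness of constraint systems in Banach spaces under linear perturbations. For every multifunction with closed graph, calmness is equivalent, outside a meagre set of perturbations, to a conical form of the Aubin property. A convex system is calm under a generic compact perturbation if and only if it is lower semi-Fredholm, or is upper semi-Fredholm and satisfies an index condition. If it is neither lower nor upper semi-Fredholm, a generic compact perturbation destroys all Hölder error bounds and, in separable spaces, even the Fritz John rule. For convex conic systems which are not both upper and lower semi-Fredholm, we also characterize calmness under *all* small perturbations. This extends the Kato–Gol'dman theorem on operators with closed range.

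## 1 Introduction

Let $M:Y\rightrightarrows X$ be a multifunction between Banach spaces with $0\in M(0)$. It is *calm* at the origin if, for some $c>0$,

$$d(x,M(0))\le c\|y\|\qquad\text{for all small } x,y \text{ with } x\in M(y). \tag{1}$$

There are two classical stronger properties. One is *isolated calmness*, where $\|x\|$ replaces the left-hand side of (1). The other is the *Aubin property*

$$d(x,M(y'))\le c\|y-y'\|\qquad\text{for all small } x,y,y' \text{ with } x\in M(y). \tag{2}$$

Henrion and Outrata [12] and, for convex systems in Banach spaces, Henrion and Jourani [11] derived criteria for (1) from criteria for (2) by passing to boundaries of subdifferentials and normal cones. The model is the condition $0\notin\operatorname{bd}\partial f(0)$ for a convex inequality $f(x)\le y$.

The criteria of [11] always deliver one of the two stronger properties, and several of them require a set to be compactly epi-Lipschitzian. This leaves two questions. How much calmness lies beyond criteria of this kind? And how much compactness is really needed?

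A single system may be calm by accident. We therefore ask these questions for the family

$$M_A(y):=\{x\mid x\in M(y+Ax)\}, \tag{3}$$

where $A:X\to Y$ is a bounded or a compact linear operator.

For one convex inequality, the boundary condition is known to characterize stability of (1) with a *uniform* constant [15], [22]. Stability under *nonlinear* perturbations is treated in [6], [7], [9], [24]. The radius theorems for subregularity in [6], [9] leave out linear perturbations, under which polyhedral systems never lose calmness. In finite dimensions, closedness of the image of a convex cone is generic and generically stable [2], [5].

In infinite dimensions, the model result concerns linear operators. Closedness of the range survives all small perturbations, or all compact ones, exactly for semi-Fredholm operators. Sufficiency is part of Kato's theory [13], and necessity goes back to Gol'dman [10].

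We develop the corresponding theory for convex systems, without interiority assumptions.

- For any closed graph, outside a meagre set of operators $A$, calmness of $M_A$ is equivalent to a conical Aubin property (Corollary 3.3). For convex graphs, this is the alternative "Aubin property or isolated calmness".
- For convex graphs, we determine exactly when calmness is generic among compact perturbations (Theorem 4.5). For conic systems, it is generic in the semi-Fredholm case and confined to a meagre set otherwise.
- For convex systems in separable spaces which are not upper semi-Fredholm, finite codimensionality of $\operatorname{dom}M$ is necessary and sufficient for the dual calmness criterion, and for the Fritz John rule, to be valid under all small compact perturbations (Corollaries 4.7 and 6.1).
- For convex conic systems which are not both upper and lower semi-Fredholm, we characterize calmness under all small perturbations (Theorem 5.4). No uniformity of the constant is required.

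## 2 Notation

Throughout, $X,Y$ are real Banach spaces, $Z:=X\times Y$ carries the maximum norm, and $\mathbb B$ denotes closed unit balls. We write $\mathcal K$ for the space of compact operators from $X$ to $Y$, and $x^*\otimes y$ for the operator $x\mapsto\langle x^*,x\rangle y$. A property is *generic* if it holds outside a meagre set.

We always assume that
$$G:=\{(x,y)\mid x\in M(y)\}$$
is closed and contains the origin, to which all local properties refer. Points of $Z$ are written $z=(x,y)$. We put
$$S_A:=M_A(0),\qquad S:=M(0),\qquad \pi_Az:=y-Ax,\qquad \pi:=\pi_0 .$$
Formula (3) also defines $M_h$ for continuous $h:X\to Y$ with $h(0)=0$, and $(M_h)_k=M_{h+k}$.

Since $d(x,S_A)\le\|x\|$, the multifunction $M_A$ is calm if and only if $A$ belongs to one of the sets
$$\mathcal C_n:=\{A\mid d(x,S_A)\le n\|\pi_Az\|\ \text{ for all } z\in G \text{ with } \|x\|\le 1/n\}.$$

Suppose now that $G$ is convex. We put $R:=\mathbb R_+G$, and denote by $\bar M$ the multifunction obtained on replacing $G$ by the tangent cone $\operatorname{cl}R$. Isolated calmness of $M_A$ means that $\|x\|\le c\|\pi_Az\|$ on $\operatorname{cl}R$. If $G$ is a cone, calmness of $M_A$ means that
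$$d(z,G\cap\ker\pi_A)\le c\|\pi_Az\|\qquad\forall z\in G. \tag{4}$$

The *adjoint* $M^*:X^*\rightrightarrows Y^*$ assigns to a linear objective its Lagrange multipliers:
$$M^*(x^*):=\{y^*\mid \langle x^*,x\rangle\le\langle y^*,y\rangle\ \ \forall (x,y)\in G\}.$$
One has $(M_A)^*=(M^*)_{A^*}$. The cone of singular multipliers of $M_A$ is $\Lambda_A:=(M_A)^*(0)$. The *Fritz John rule* holds for $M$ if, for every $x^*$ that is nonpositive on $S$, there are $\lambda\ge0$ and $y^*\in M^*(\lambda x^*)$, not both zero.

We use three groups of standard facts.

**(RU)** (Robinson–Ursescu [19], [20].) Let $T$ be a bounded operator between Banach spaces and let $H\ni0$ be closed and convex. Then $T(\mathbb R_+H)$ is the whole space if and only if $0\in\operatorname{int}\operatorname{cl}T(H\cap\mathbb B)$, and if and only if $0\in\operatorname{int}T(H\cap\mathbb B)$. For $T=\pi_A$ and $H=G$, these conditions are equivalent to the Aubin property of $M_A$, and they persist under small changes of $A$.

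**(HB)** (Sandwich theorem.) Suppose that a continuous linear functional $\ell$ is dominated on a convex cone by a continuous sublinear function $p$. Then there is a continuous linear $\ell'\le p$ with $\ell\le\ell'$ on that cone.

**(F)** ([13], Chapter IV.) The range of a bounded operator is closed if it has finite codimension. Such operators are called lower semi-Fredholm. Operators with closed range and finite-dimensional kernel are called upper semi-Fredholm; equivalently, they are bounded below on a closed subspace of finite codimension. Both classes, and the index, are stable under small and under compact perturbations.

## 3 Multifunctions with a perturbed linear part

No convexity is assumed until Lemma 3.4. We say that $M$ has the *conical Aubin property* if there are $c,\varepsilon>0$ such that $d(x,M(y'))\le c\|y-y'\|$ whenever
$$(x,y)\in G,\qquad \|x\|\le\varepsilon,\qquad \|y\|,\|y'\|\le\varepsilon\|x\|. \tag{5}$$
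This is a version of Gfrerer's directional metric regularity [8], uniform over all directions $(u,0)$ with $u\neq0$.

The conical Aubin property implies $0\in\mathcal C_n$ for $n\ge\max\{c,1/\varepsilon\}$. Indeed, one takes $y'=0$ if $\|y\|\le\varepsilon\|x\|$, and uses $d(x,S)\le\|x\|$ otherwise.

We begin with an iteration of Lyusternik–Graves type.

**Lemma 3.1** *Suppose that there are $c,\varepsilon>0$ such that, whenever (5) holds, some $(x_1,y_1)\in G$ satisfies*
$$\|x_1-x\|\le c\|y-y'\|,\qquad \|y_1-y'\|\le\tfrac12\|y-y'\|.$$
*Then $M$ has the conical Aubin property.*

**Proof.** Let (5) hold with $\delta:=\min\{\varepsilon/6,1/(8c)\}$ in place of $\varepsilon$. Apply the assumption repeatedly with the same $y'$. The iterates satisfy
$$\|y_k-y'\|\le2^{-k}\|y-y'\|,\qquad \|x_k-x\|\le2c\|y-y'\|\le\|x\|/2 .$$
Hence $\|x_k\|\le\varepsilon$ and $\|y_k\|,\|y'\|\le3\delta\|x\|\le\varepsilon\|x_k\|$, so the iteration can be continued. The sequence $x_k$ is Cauchy. As $G$ is closed, its limit lies in $M(y')$, at distance at most $2c\|y-y'\|$ from $x$. ■

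**Theorem 3.2** *For a multifunction with closed graph, the following are equivalent.*

(a) *$M$ has the conical Aubin property.*

(b) *There is $\delta>0$ such that $M_h$ has the conical Aubin property whenever $h$ is $\delta$-Lipschitz on a ball $r\mathbb B$, with constants depending on $h$ only through $r$.*

(c) *For some $n$, all sufficiently small operators of rank at most one belong to $\operatorname{cl}\mathcal C_n$.*

**Proof.** (a)⇒(b). Let $c,\varepsilon$ be the constants in (a). Put $\delta:=\min\{\varepsilon/2,1/(4c)\}$ and $\varepsilon':=\min\{\delta,r/2\}$. Let $x\in M_h(y)$ with $\|x\|\le\varepsilon'$, $\|y\|,\|y'\|\le\varepsilon'\|x\|$ and $y\ne y'$.

Applying (a) to $y+h(x)$ and $y'+h(x)$, we find $x_1\in M(y'+h(x))$ with
$$\|x_1-x\|\le2c\|y-y'\|\le\|x\|.$$
Thus $x_1\in r\mathbb B$, and $x_1\in M_h(y_1)$ for $y_1:=y'+h(x)-h(x_1)$. Since $\|y_1-y'\|\le2c\delta\|y-y'\|\le\frac12\|y-y'\|$, Lemma 3.1 applies to $M_h$.

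(b)⇒(c). Take $h$ linear and $r=1$.

(c)⇒(a). Choose $\varepsilon\le1/(8n)$ such that (c) covers the operators of norm at most $\varepsilon$. Let (5) hold with $d:=\|y-y'\|>0$, so that $x\ne0$. Take $x^*$ with $\langle x^*,x\rangle=1$ and $\|x^*\|=1/\|x\|$. Then $\|x^*\otimes y'\|\le\varepsilon$, so there is $A\in\mathcal C_n$ with
$$\|A\|\le2\varepsilon,\qquad\|Ax-y'\|\le d/8.$$
As $\|y-Ax\|\le9d/8$, there is $x_1\in S_A$ with $\|x_1-x\|\le 3nd/2$. The point $(x_1,Ax_1)$ lies in $G$, and
$$\|Ax_1-y'\|\le3\varepsilon nd+d/8\le d/2 .$$
Lemma 3.1 yields (a). ■

**Corollary 3.3** *Let $\mathcal A$ be a closed space of bounded operators containing those of rank one. The set $\mathcal P$ of all $A\in\mathcal A$ for which $M_A$ has the conical Aubin property is open. The set of all $A\in\mathcal A$ for which $M_A$ is calm is the union of $\mathcal P$ and a meagre set.*

**Proof.** Openness follows from (b). By (c), applied to $M_A$, every interior point $A$ of $\operatorname{cl}(\mathcal C_n\cap\mathcal A)$ in $\mathcal A$ belongs to $\mathcal P$. Hence $(\mathcal C_n\cap\mathcal A)\setminus\mathcal P$ lies in the boundary of a closed set, and is nowhere dense. ■

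**Lemma 3.4** *If $G$ is convex, then $M$ has the conical Aubin property if and only if it has the Aubin property or is isolatedly calm.*

**Proof.** Under isolated calmness, (5) forces $x=0$ when $\varepsilon$ is small, so sufficiency is clear.

Conversely, if $M$ is not isolatedly calm, there is $(x,y)\in G$ with $0<\|x\|\le\varepsilon$ and $\|y\|\le\varepsilon\|x\|$. The conical Aubin property gives $M(y')\neq\emptyset$ for all $\|y'\|\le\varepsilon\|x\|$, and (RU) applies. ■

## 4 Convex systems under generic compact perturbations

In this section and the next, $G$ is convex. We put
$$\mathcal W:=\{A\in\mathcal K\mid M_A\text{ has the Aubin property or is isolatedly calm}\}.$$
By Section 3, this set is open, and it differs from the set of calm compact perturbations by a meagre set.

For $M(y)=\{x\mid f(x)\le y\}$ with $f(0)=0$, the two properties mean $A\notin\partial f(0)$ and $A\in\operatorname{int}\partial f(0)$, respectively. So $\mathcal W$ is the complement of $\operatorname{bd}\partial f(0)$, and $0\in\mathcal W$ is the vector form of the boundary condition.

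We call $M$ *lower semi-Fredholm* if $\pi(R)+E=Y$ for some finite-dimensional subspace $E$. We call it *upper semi-Fredholm* if there are $c>0$ and $x_1^*,\dots,x_k^*\in X^*$ with
$$\|x\|\le c\|y\|+\max_i|\langle x_i^*,x\rangle|\qquad\forall (x,y)\in G. \tag{6}$$
For the inverse of a bounded operator, these are the usual notions.

The set $(G\cap\mathbb B)-(G\cap\mathbb B)$ is bounded, symmetric and stable under infinite convex combinations. Its gauge therefore makes $\operatorname{span}G$ a Banach space, continuously embedded in $Z$. The *index* of a lower semi-Fredholm $M$ is the index of the operator $\pi:\operatorname{span}G\to Y$, that is, the dimension of its kernel minus the codimension of its range.

**Lemma 4.1** *Let $T:Z\to Y'$ be a bounded operator into a Banach space. Then $T(R)+E=Y'$ for some finite-dimensional $E$ if and only if $T(G)$ spans a closed subspace of finite codimension and has nonempty interior in it.*

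**Proof.** For sufficiency, let $E$ be spanned by a complement of that subspace and a relative interior point of $T(G)$.

Conversely, $Y_0:=T(\operatorname{span}G)$ has finite codimension and is closed by (F). With $E_0:=E\cap Y_0$ we have $T(R)+E_0=Y_0$. By (RU), $T(G)+\mathbb B_{E_0}$ is a neighborhood of zero in $Y_0$.

Enclose $\mathbb B_{E_0}$ in the convex hull of finitely many points $d_i-d_i'$ with $d_i,d_i'\in T(R)$, and put $d:=\sum d_i'$. Then $d+\mathbb B_{E_0}\subseteq\rho T(G)$ for some $\rho>0$. Hence $(1+\rho)T(G)$ is a neighborhood of $d$ in $Y_0$. ■

Thus the lower semi-Fredholm property is the finite codimensionality condition of control theory [17], imposed on $\operatorname{dom}M=\pi(G)$. For closed convex sets, that condition amounts to being compactly epi-Lipschitzian [1].

**Lemma 4.2** *Both semi-Fredholm properties, and the index, are invariant under compact perturbations.*

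**Proof.** Let $A\in\mathcal K$ and $\pi(R)+E=Y$. By (RU), $r\mathbb B\subseteq\pi(G\cap\mathbb B)+\mathbb B_E$ for some $r>0$. Let $E_1$ be spanned by $E$ and a finite $r/2$-net of $A(\mathbb B)$. For large $\rho$,
$$r\mathbb B\subseteq H+\tfrac r2\mathbb B,\qquad\text{where } H:=\pi_A(G\cap\mathbb B)+\rho\,\mathbb B_{E_1}.$$
Comparing support functions gives $\frac r2\mathbb B\subseteq\operatorname{cl}H$. Hence $\pi_A(R)+E_1=Y$ by (RU). Invariance of the index follows from (F).

Now let (6) hold. Since $A^*$ is compact, $\|Ax\|\le\|x\|/(2c)+\max_j|\langle a_j^*,x\rangle|$ for finitely many $a_j^*\in X^*$. Inserting $\|y\|\le\|\pi_Az\|+\|Ax\|$ in (6) gives the corresponding estimate for $M_A$. ■

The first two assertions of the next lemma are instances of Robinson's duality for convex processes [18].

**Lemma 4.3**

(a) *$M$ is isolatedly calm if and only if $M^*$ has the Aubin property.*

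(b) *If $M^*$ is isolatedly calm, then $\bar M$ has the Aubin property.*

(c) *If $M$ is upper semi-Fredholm, then $M^*$ is lower semi-Fredholm.*

**Proof.** Under (6), every $x^*\in X^*$ is dominated on $R$ by a multiple of the right-hand side of (6). By (HB), $x^*\in\operatorname{dom}M^*+\operatorname{span}\{x_i^*\}$. This proves (c) and, with all $x_i^*=0$, the necessity in (a). Conversely, if every $x^*\in\mathbb B$ has a multiplier of norm at most $c$, then $\|x\|\le c\|y\|$ on $G$.

For (b), fix $y^*$ and let $\sigma$ be its supremum on $\pi(\operatorname{cl}R\cap\mathbb B)$. By (HB), there are $u^*,v^*$ of norm at most $\sigma$ such that $\langle y^*,y\rangle\le\langle u^*,x\rangle+\langle v^*,y\rangle$ on $R$. Thus $v^*-y^*\in M^*(-u^*)$, and isolated calmness gives $\|y^*\|\le(1+c)\sigma$. So the closure of $\pi(\operatorname{cl}R\cap\mathbb B)$ contains a ball around zero, and (RU) applies. ■

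**Lemma 4.4** *Let $M$ be lower semi-Fredholm, and let $F\subseteq X^*$ be a subspace whose unit ball norms $X$.*

(a) *$\mathcal W$ contains arbitrarily small finite sums $\sum x_i^*\otimes y_i$ with $x_i^*\in F$.*

(b) *If the index of $M$ is positive, then $M_A$ has the Aubin property for some $A$ of finite rank.*

**Proof.** (a) Among the sums $A$ with $\|A\|<\varepsilon$, choose one which minimizes the codimension of $Y_0:=\pi_A(\operatorname{span}G)$. Replacing $M$ by $M_A$, we may assume that $A=0$ and that no small sum lowers this codimension. We may also assume that $M$ is not isolatedly calm.

If $\pi$ were injective on $\operatorname{span}G$, the open mapping theorem would give isolated calmness. So $(x_0,0)\in\operatorname{span}G$ for some $x_0\ne0$.

Given $\delta>0$, take $(x_1,y_1)\in R$ with $\|x_1\|=1$ and $\|y_1\|<\delta$. Choose $x^*\in F\cap\mathbb B$ with $\langle x^*,x_1\rangle>1/2$ and $\langle x^*,x_0\rangle\ne0$. The operator $T(x,y):=(\langle x^*,x\rangle,y)$ satisfies
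$$T(\operatorname{span}G)=\mathbb R\times Y_0 .$$
Hence $\pi_{x^*\otimes e}(\operatorname{span}G)=Y_0+\mathbb Re$ for every $e\in Y$. Minimality forces $Y_0=Y$.

Since $T(R)+(\mathbb R\times E)=\mathbb R\times Y$, Lemma 4.1 shows that the convex cone $T(R)$ has interior points. One of them, $(t,w)$, is so close to $T(x_1,y_1)$ that $t>1/2$ and $\|w\|<\delta$. Put $A:=x^*\otimes w/t$, so that $\|A\|<2\delta$.

The map $\pi_A$ is the composition of $T$ with the open map $(s,y)\mapsto y-sw/t$, which sends $(t,w)$ to zero. Therefore $0\in\operatorname{int}\pi_A(R)$, and $M_A$ has the Aubin property.

(b) Minimize the codimension over all operators of finite rank. A vector $x_0$ as above exists because the index is positive. Repeat the argument with any $x^*$ that does not vanish at $x_0$, and any interior point $(t,w)$ with $t\neq0$. ■

We can now state the main result.

**Theorem 4.5** *Let $G$ be closed and convex. Then $M_A$ is calm for a generic $A\in\mathcal K$ if and only if one of the following conditions is satisfied:*

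$$M\text{ is lower semi-Fredholm;} \tag{7}$$

$$M\text{ is upper semi-Fredholm, and }\bar M\text{ is not lower semi-Fredholm of positive index.} \tag{8}$$

*In these cases, $\mathcal W$ is open and dense. If $M$ is neither upper nor lower semi-Fredholm, then $\mathcal W=\emptyset$, and $M_A$ is calm only for a meagre set of $A\in\mathcal K$.*

*In particular, if $G$ is a cone, the set of calm compact perturbations is residual when $M$ is upper or lower semi-Fredholm, and meagre otherwise.*

**Proof.** By Section 3 and Baire's theorem, calmness is generic if and only if $\mathcal W$ is dense. Conditions (7) and (8) are invariant under compact perturbations by Lemma 4.2. For sufficiency, it is therefore enough to prove $0\in\operatorname{cl}\mathcal W$.

Under (7), this is Lemma 4.4(a).

Under (8), $M^*$ is lower semi-Fredholm. Apply Lemma 4.4(a) to $M^*$ with $F:=Y\subseteq Y^{**}$. The resulting perturbations are adjoints of operators of finite rank. By Lemma 4.3, there are arbitrarily small $A\in\mathcal K$ such that $M_A$ is isolatedly calm or $\bar M_A$ has the Aubin property.

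In the second case, $\pi_A$ maps $\operatorname{span}\operatorname{cl}R$ onto $Y$. So $\bar M$ is lower semi-Fredholm with nonnegative index, and (8) makes the index zero. Then $\pi_A$ is an isomorphism of $\operatorname{span}\operatorname{cl}R$ onto $Y$, and $M_A$ is again isolatedly calm.

For necessity, let (7) and (8) fail. No $M_A$ with $A\in\mathcal K$ has the Aubin property, since this would imply (7). If $M$ is not upper semi-Fredholm, none of them is isolatedly calm either, and $\mathcal W=\emptyset$.

Otherwise, $\bar M$ is lower semi-Fredholm of positive index. By Lemma 4.4(b) and (RU), $\pi_A(\operatorname{cl}R)=Y$ for all $A$ in a nonempty open subset of $\mathcal K$. Suppose that $M_A$ is isolatedly calm for one such $A$. For $z\in\operatorname{cl}R$, choose $z'\in\operatorname{cl}R$ with $\pi_A(z+z')=0$. Then $z+z'=0$. So $\operatorname{cl}R$ is a subspace on which $\pi_A$ is bijective, and the index is zero. This contradiction shows that $\mathcal W$ is not dense.

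If $G$ is a cone, then $\bar M=M$, and the last assertion follows. ■

Outside $\mathcal W$, much more than calmness is lost.

**Theorem 4.6** *Let $G$ be closed and convex, and let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(t)\to0$ as $t\downarrow0$. Apart from a meagre subset of $\mathcal K$, every $A\in\mathcal K\setminus\mathcal W$ has the following properties.*

(a) *No estimate $d(x,S_A)\le c\,\omega(\|\pi_Az\|)$ holds for all $z\in G$ near zero.*

(b) *If $X$ and $Y$ are separable, then $S_A=\{0\}$, $\Lambda_A=\{0\}$, and the Fritz John rule fails for $M_A$.*

**Proof.** As $\operatorname{bd}\mathcal W$ is nowhere dense, we work in the open set $\mathcal O:=\mathcal K\setminus\operatorname{cl}\mathcal W$.

(a) Let $\mathcal C_n^\omega$ consist of those $A$ for which the estimate holds with $c=n$ on $G\cap n^{-1}\mathbb B$. Suppose that this set is dense near some $A_0\in\mathcal O$.

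Since $M_{A_0}$ is not isolatedly calm, a small change of $A_0$ of rank one allows us to assume that $\pi_{A_0}z=0$ for some $z\in G\cap n^{-1}\mathbb B$ with $x\neq0$. Take $x^*$ with $\langle x^*,x\rangle=1$ and $\|x^*\|=1/\|x\|$.

For every sufficiently small $e\in Y$, there are $A_k\in\mathcal C_n^\omega$ converging to $A_0+x^*\otimes e$, and $x_k\in S_{A_k}$ with $\|x_k-x\|\le\|x\|/2$. The points $z_k:=(x_k,A_kx_k)\in G$ lie in a ball $\rho\mathbb B$ independent of $e$, and
$$\pi_{A_0}z_k-\langle x^*,x_k\rangle e\to0,\qquad\langle x^*,x_k\rangle\ge1/2.$$
Hence $e/2\in\operatorname{cl}\pi_{A_0}(G\cap\rho\mathbb B)$. By (RU), $A_0\in\mathcal W$, a contradiction. So every $\mathcal C_n^\omega$ is nowhere dense in $\mathcal O$.

(b) Choose a sequence $x_j^*$ such that every $x\ne0$ satisfies $\langle x_j^*,x\rangle\ge1$ for some $j$. Put $G_j:=\{z\in G\cap\mathbb B\mid\langle x_j^*,x\rangle\ge1\}$. The condition $0\notin\operatorname{cl}\pi_A(G_j)$ is open in $A$.

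It is also dense in $\mathcal O$. Indeed, for $A\in\mathcal O$ there are arbitrarily small vectors $e$ outside $H:=\operatorname{cl}\pi_A(G\cap\mathbb B)$. For $z\in G_j$ and $t:=\langle x_j^*,x\rangle\ge1$,
$$\|\pi_{A+x_j^*\otimes e}\,z\|=t\,\|\pi_A(z/t)-e\|\ge d(e,H)>0.$$
Thus $S_A=\{0\}$ generically in $\mathcal O$.

Next, let $U\subseteq Y$ be open and $u\in U$. The condition $\pi_A(R)\cap U\neq\emptyset$ is open in $A$. For $A\in\mathcal O$, there are $z\in R$ with $\|\pi_Az\|\le1$ and $\|x\|$ arbitrarily large. With $x^*$ chosen as in (a), the operator $A':=A+x^*\otimes(\pi_Az-u)$ is close to $A$ and satisfies $\pi_{A'}z=u$. So this condition is dense in $\mathcal O$ too. Letting $U$ run through a countable base, we see that $\pi_A(R)$ is generically dense, which means $\Lambda_A=\{0\}$.

Finally, Lemma 4.3(a) provides some $x^*\notin\operatorname{dom}(M_A)^*$. If $S_A$ and $\Lambda_A$ are both trivial, this $x^*$ violates the Fritz John rule. ■

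Taking $\omega(t)=1/|\log t|$ near zero excludes all Hölder error bounds at once.

**Corollary 4.7** *Let $X,Y$ be separable, let $G$ be closed and convex, and suppose that $M$ is not upper semi-Fredholm. The following are equivalent.*

(a) *$M$ is lower semi-Fredholm.*

(b) *For every $A\in\mathcal K$, the condition $\Lambda_A=\{0\}$ implies the Aubin property of $M_A$.*

(c) *For every small $A\in\mathcal K$, the condition $\Lambda_A=\{0\}$ implies calmness of $M_A$.*

(d) *The Fritz John rule holds for $M_A$ for every small $A\in\mathcal K$.*

**Proof.** Under (a), the cone $\pi_A(R)$ has interior points in its span, which is closed. If this cone is dense, it is therefore all of $Y$. This gives (b), and (b) clearly implies (c).

If $M_A$ is calm and $x^*\le0$ on $S_A$, then $\langle x^*,x\rangle\le\|x^*\|\,d(x,S_A)$ gives
$$\langle x^*,x\rangle\le c\|\pi_Az\|\qquad\forall z\in R. \tag{9}$$
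By (HB), $x^*$ has a Lagrange multiplier. Hence (b) also implies (d).

If (a) fails, then $\mathcal W=\emptyset$, and Theorems 4.5 and 4.6 contradict both (c) and (d). ■

**Example 4.8** *The index condition in (8) cannot be omitted.* Let $X=\mathbb R$, $Y=\ell^2$ and $G=\mathbb R\times\{y\mid |y_k|\le2^{-k}\ \forall k\}$. Then $M$ is upper but not lower semi-Fredholm. Since $\operatorname{cl}R=Z$, the index of $\bar M$ is one, and no $M_A$ is isolatedly calm. Hence $\mathcal W=\emptyset$.

## 5 Convex systems under all small perturbations

Calmness under *all* small perturbations forces a stronger alternative. The proof extends Gol'dman's construction [10].

**Theorem 5.1** *Let $G$ be closed and convex, and let $M_A$ be calm for all small $A\in\mathcal K$. Then $S$ is finite-dimensional, or the cone $\pi(R)$ is closed and contains a closed subspace of finite codimension.*

**Proof.** Suppose that $S\cap\mathbb B$ contains a linearly independent sequence $s_k$. Put $s:=\sum_{k\ge1}2^{-k-1}s_k\in S$. For every $u\in\operatorname{span}\{s_k\}$, one has $s+tu\in S$ when $|t|$ is small.

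Choose inductively $u_k\in\operatorname{span}\{s_j\}$ and unit functionals $u_k^*$ with
$$\langle u_j^*,u_k\rangle=\delta_{jk},\qquad\langle u_k^*,s\rangle=0 .$$
For this, take $u_k$ in the kernels of $u_1^*,\dots,u_{k-1}^*$ and outside the span of $s,u_1,\dots,u_{k-1}$.

Assume that there is $e\in\operatorname{cl}\pi(R)\setminus\pi(R)$. We may take it small. For $A:=u_1^*\otimes e$, the functional $u_1^*$ is nonpositive on $S_A$. Take $(x,y)\in R$ with $y$ close to $e$. Adding a vector $(rs+\tau u_1,0)$, which lies in $R$ for large $r$, we achieve $\langle u_1^*,x\rangle=1$. Then (9) reads $1\le c\|y-e\|$, which is false for $y$ close enough to $e$. So $\pi(R)$ is closed.

By the bipolar theorem, it remains to show that $\Lambda_0$ is finite-dimensional. Otherwise, take independent unit vectors $\lambda_k\in\Lambda_0$ and put $\lambda:=\sum2^{-k}\lambda_k$. Every $\lambda_k$ vanishes on $\pi(R)\cap\ker\lambda$. As above, choose $\mu_k\in\operatorname{span}\{\lambda_j\}$ and unit vectors $e_k\in\ker\lambda$ with $\langle\mu_j,e_k\rangle=\delta_{jk}$. For small $\varepsilon>0$, put
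$$A:=\varepsilon\sum_k4^{-k}u_k^*\otimes e_k,\qquad x^*:=\sum_k2^{-k}u_k^* .$$
If $x\in S_A$, then $Ax\in\pi(R)\cap\ker\lambda$. Hence $\langle\mu_k,Ax\rangle=0$, and so $\langle u_k^*,x\rangle=0$, for all $k$. Thus $x^*$ vanishes on $S_A$.

Evaluating (9) at $(s+tu_k,0)$ with small $t>0$ gives $2^{-k}\le c\varepsilon4^{-k}$ for all $k$, a contradiction. ■

For cones, the alternative can be turned into a characterization. We need two auxiliary results. The first is classical [14], [21].

**Lemma 5.2** *A finite-dimensional convex cone $P$ is polyhedral if $P+\mathbb Ru$ is closed for every $u\in P$.*

**Proof.** We use induction on the dimension. The cone $P$ is closed, and we may assume that it is pointed. Since $P+\mathbb Ru+\mathbb Ru'=P+\mathbb R(u+u')$ for $u,u'\in P$, the cone $(P+\mathbb Ru)/\mathbb Ru$ inherits the hypothesis.

For $u\ne0$, the cone $P+\mathbb Ru$ is therefore generated by finitely many directions that are feasible at $u$. So it coincides with $P$ near $u$, and no extreme ray of $P$ other than $\mathbb R_+u$ meets a small neighborhood of $u$. By compactness of the sphere, $P$ has finitely many extreme rays. ■

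**Lemma 5.3** *Let $G$ be a closed convex cone. Suppose that $M$ lacks the Aubin property, and that $M_A$ is calm for all small $A$ of rank at most one.*

(a) *There are arbitrarily small $A$ of rank at most one with $S_A=S\cap-S$.*

(b) *If $S$ is finite-dimensional, it is polyhedral.*

**Proof.** Fix $e\notin\pi(G)$, and let $S^+$ be the cone of functionals that are nonnegative on $S$. For $v\in S^+$ and small $t>0$, consider $A:=tv\otimes e$.

If $x\in S_A$, then $\langle v,x\rangle\le0$ by the choice of $e$. Calmness of $M$ gives
$$-\langle v,x\rangle\le\|v\|\,d(x,S)\le ct|\langle v,x\rangle|,$$
with $c$ independent of $t$. Hence $S_A=S\cap\ker v$ for small $t$. Calmness of $M_A$ now yields
$$d(x,S\cap\ker v)\le c_v\langle v,x\rangle\qquad\forall x\in S. \tag{10}$$

(a) Suppose that $S\cap\ker v\neq S\cap-S$ for every $v\in S^+$. By separation, we find inductively $x_k\in S$ and unit functionals $v_k\in S^+$ with
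$$\langle v_1+\dots+v_{k-1},x_k\rangle=0<\langle v_k,x_k\rangle .$$
Put $v:=\sum2^{-k}v_k$ and $w:=\sum k2^{-k}v_k$. Since $w$ vanishes on $S\cap\ker v$, (10) gives $w\le cv$ on $S$. But $\langle w,x_k\rangle\ge k\langle v,x_k\rangle>0$ for all $k$, a contradiction.

(b) We may work in $\operatorname{span}S$, because its functionals extend to $X$. By (10), $S^++\mathbb Rv$ equals the closed cone $(S\cap\ker v)^+$. By Lemma 5.2, $S^+$ is polyhedral, and hence so is $S$. ■

**Theorem 5.4** *Let $G$ be a closed convex cone, and suppose that $M$ is not both upper and lower semi-Fredholm. Put $W:=G\cap-G$ and $Z_0:=\operatorname{cl}(G-G)$. The following are equivalent.*

(i) *$M_A$ is calm for all small bounded $A$.*

(ii) *$M_A$ is calm for all small compact $A$.*

(iii) *One of the following conditions holds.*

(α) *$M$ has the Aubin property or is isolatedly calm.*

(β) *The operator $\pi|_W$ is lower semi-Fredholm, and there is $\varepsilon>0$ with the following property. Whenever $y^*\in M^*(x^*)$ and $\|x^*\|<\varepsilon\|y^*\|$, the functional $\ell(z):=\langle y^*,y\rangle-\langle x^*,x\rangle$ satisfies, for some $c_\ell>0$,*
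$$d(z,G\cap\ker\ell)\le c_\ell\,\ell(z)\qquad\forall z\in G. \tag{11}$$

(γ) *The operator $\pi|_{Z_0}$ is upper semi-Fredholm, and there is $\varepsilon>0$ with the following property. Whenever $\Pi\subseteq\{z\mid\|y\|\le\varepsilon\|x\|\}$ is a subspace of dimension at most two and $u\in G\cap\Pi$,*
$$\operatorname{cl}(G+\mathbb Ru)\cap\Pi\subseteq G+\mathbb Ru. \tag{12}$$

Condition (11) says that $\ell$ has weak sharp minima on $G$ in the sense of [4]. Condition (12) says that the directions in $\Pi$ which are tangent to $G$ at $u$ are feasible.

**Proof.** (i)⇒(ii) is trivial, and (α) implies (i) by Theorem 3.2 and Lemma 3.4.

*(β) implies (i).* We use one step of facial reduction [3]. For small $A$, the subspace $Y_1:=\pi_A(W)$ is closed and has finite codimension. So $\Lambda_A\subseteq Y_1^\perp$ is finite-dimensional. Take $y^*$ in its relative interior, and put $\ell:=y^*\circ\pi_A$ and $\Phi:=G\cap\ker\ell$. Then (11) holds, trivially so if $y^*=0$.

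The cone $\pi_A(\Phi)$ contains $Y_1$. If it were not a subspace, separation in $Y/Y_1$ would give $v^*$ such that $v^*\circ\pi_A$ is nonnegative on $\Phi$ without vanishing there. By (11), $v^*+ty^*\in\Lambda_A$ for large $t$. By the choice of $y^*$, also $sy^*-v^*\in\Lambda_A$ for large $s$. Thus $v^*\circ\pi_A\le0$ on $\Phi$, a contradiction.

So $\pi_A(\Phi)$ is a closed subspace. By (RU), for every $p\in\Phi$ there is $p'\in\Phi$ with $\pi_A(p+p')=0$ and $\|p'\|\le c\|\pi_Ap\|$. Together with (11), this gives (4).

*(γ) implies (i).* For small $A$, the space $L:=Z_0\cap\ker\pi_A$ is finite-dimensional, and $d(z,L)\le c\|\pi_Az\|$ on $G$. Put $P:=G\cap L$. By (12),
$$P+\mathbb Ru=\operatorname{cl}(G+\mathbb Ru)\cap L\qquad\forall u\in P. \tag{13}$$
Hence $P$ is polyhedral by Lemma 5.2. The rest is the usual argument for polyhedral solution sets (compare [23]).

Give $L$ a Euclidean structure. If (4) fails, there are $z_k\in G$ and $l_k\in L$ such that $z_k-l_k\to0$ and $l_k$ has Euclidean distance one from $P$. Let $p_k$ be the projection of $l_k$ onto $P$. Along a subsequence, all $p_k$ lie in the relative interior of one face of $P$, and $l_k-p_k\to w\neq0$.

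The cones $G+\mathbb Rp_k$ and $P+\mathbb Rp_k$ are then independent of $k$. The vector $w$ is polar to $P+\mathbb Rp_k$, and it belongs to this cone by (13). This is impossible.

*(ii) implies (iii).* Assume that (α) fails. We distinguish two cases.

**Case 1: $M$ is not upper semi-Fredholm.** We prove (β). Put $V:=S\cap-S$. By Lemma 5.3(a) and (ii), $d(x,V)\le c\|\pi_Az\|$ on $G$ for some $A\in\mathcal K$. If $V$ were finite-dimensional, then $M_A$, and hence $M$, would be upper semi-Fredholm. So $\dim V=\infty$.

Let $\ell$ be as in (β), with $\|y^*\|=1$ and $x^*$ small. Choose $e\in2\mathbb B$ with $\langle y^*,e\rangle=1$, and put $A_0:=x^*\otimes e$. Then $\ell=y^*\circ\pi_{A_0}$. Since $\ell\ge0$ on $V\times\{0\}$, the operator $A_0$ vanishes on $V$.

Take any sequence $z_k=(x_k,y_k)\in G$, and write
$$\pi_{A_0}z_k=\ell(z_k)e+w_k,\qquad w_k\in\ker y^*.$$
As in the proof of Theorem 5.1, choose biorthogonal $u_j\in V$ and $u_j^*\in X^*$, this time with $\langle u_j^*,x_k\rangle=0$ for $j\ge k$. Put $A_1:=\sum\varepsilon_ju_j^*\otimes w_j$, where the $\varepsilon_j>0$ are so small that the series converges absolutely and (ii) applies to $A:=A_0+A_1$.

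The vector $w_k-A_1x_k$ is a finite combination of the $w_j$, so it equals $A_1v_k$ for some $v_k\in V$. Therefore
$$\pi_A\big(z_k+(v_k,0)\big)=\ell(z_k)e .$$
The set $G\cap\ker\ell$ contains $G\cap\ker\pi_A$ and is invariant under translations by $V\times\{0\}$. So (4) gives $d(z_k,G\cap\ker\ell)\le c\,\ell(z_k)$ for all $k$. As the sequence was arbitrary, (11) follows.

It remains to treat $\pi|_W$. By Theorem 5.1, $\pi(G)$ is closed. It differs from $Y$, so there are $y_0^*\in\Lambda_0$ and $e\in Y$ with $\langle y_0^*,e\rangle=1$. Put $\ell_0:=y_0^*\circ\pi$.

Through the splitting $Z=\ker\ell_0\oplus\mathbb R(0,e)$, regard $G$ as the graph of a multifunction $\mathbb R\rightrightarrows\ker\ell_0$. It lacks the Aubin property. For its small linear perturbations, the role of $\pi_A$ is played by the functionals $\ell$ near $\ell_0$ with $\ell(0,e)=1$. All these perturbations are calm: by (RU) if $\ell$ changes sign on $G$, and by (11) for $\pm\ell$ otherwise.

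Lemma 5.3(a) therefore provides $\ell(z)=\langle y^*,y\rangle-\langle x^*,x\rangle$, arbitrarily close to $\ell_0$, with
$$\langle y^*,e\rangle=1,\qquad G\cap\ker\ell=W.$$
Put $A_0:=x^*\otimes e$, and consider the closed subspace
$$G':=\{(x,\pi_{A_0}z)\mid z\in W\}\subseteq X\times\ker y^* .$$
It contains $V\times\{0\}$. For every small compact $A_1:X\to\ker y^*$, we have $G\cap\ker\pi_{A_0+A_1}\subseteq W$. Hence the system with graph $G'$, perturbed by $A_1$, has the same solutions as $M_{A_0+A_1}$ and inherits its calmness.

By Theorem 5.1, $\pi_{A_0}(W)$ has finite codimension in $\ker y^*$. Since $A_0$ has rank at most one, $\pi(W)$ has finite codimension in $Y$.

**Case 2: $M$ is not lower semi-Fredholm.** We prove (γ). For every small $A\in\mathcal K$, the cone $S_A$ is finite-dimensional by Theorem 5.1 and Lemma 4.2. It is polyhedral by Lemma 5.3(b).

Let $\Pi,u$ be as in (γ), with $\varepsilon$ small. Using a projection of norm at most two, we find $A$ of finite rank with $\|A\|\le2\varepsilon$ and $\Pi\subseteq\ker\pi_A$. Put $P:=G\cap\ker\pi_A$.

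Suppose that $w\in\Pi$ is the limit of $z_k+t_ku$ with $z_k\in G$. Then $\pi_Az_k\to0$, so $d(z_k,P)\to0$ by (4). Hence $w$ lies in the closed cone $P+\mathbb Ru$. This proves (12).

Suppose finally that $\pi|_{Z_0}$ is not upper semi-Fredholm, and fix a small $\delta>0$. We start with the construction of [16]. The space $G-G$ is dense in $Z_0$, so it meets every closed subspace of finite codimension in $Z_0$ in a dense subset. We can thus choose inductively $z_k=(x_k,y_k)\in G-G$ and $x_k^*\in X^*$ with
$$\|x_k\|=1,\qquad\|y_k\|\le\delta4^{-k},\qquad\langle x_j^*,x_k\rangle=\delta_{jk},\qquad\|x_k^*\|\le2^{k-1}.$$
Here $x_k^*:=g-\sum_{j<k}\langle g,x_j\rangle x_j^*$, where $g$ is a unit functional norming $x_k$. The compact operator $A_1:=\sum x_k^*\otimes y_k$ has norm at most $\delta$, and $\pi_{A_1}z_k=0$.

Write $z_k=p_k-q_k$ with $p_k,q_k\in G$. As $M$ is not isolatedly calm, there is $u=(x_0,y_0)\in G$ with $\|x_0\|=1$ and $\|y_0\|<\delta$. Choose $\delta_k>0$ so small that the point
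$$s=(x_s,y_s):=u+\sum_k\delta_k(p_k+q_k)\in G$$
satisfies $\|s-u\|<\delta$. Every vector in $\operatorname{span}\{z_k\}$ is a feasible direction of $G$ at $s$.

Take $x^*\in2\mathbb B$ with $\langle x^*,x_s\rangle=1$, and put $A:=A_1+x^*\otimes\pi_{A_1}s$. Then $\|A\|=O(\delta)$. The kernel of $\pi_A$ contains $s$ and a subspace of codimension at most one in $\operatorname{span}\{z_k\}$. So $S_A$ is infinite-dimensional, a contradiction. ■

If $G$ is a subspace, (11) and (12) hold trivially, and (β) and (γ) are the two cases of the Kato–Gol'dman theorem. For general cones, (11) does not amount to polyhedrality.

**Example 5.5** Let
$$C:=\Big\{(t,x)\in\mathbb R\times\ell^2\ \Big|\ \sum_k k|x_k|\le t\Big\},\qquad G:=(C\times\ell^2)\times\mathbb R_+,$$
with $Y=\mathbb R$. The elements of $C$ are the nonnegative summable combinations of the vectors $(1,\pm e_k/k)$.

A nonzero functional $(a,b)$ that is nonnegative on $C$ has $a>0$. Its values $a\pm b_k/k$ at these vectors tend to $a$, so the nonzero values are bounded away from zero. Dropping the corresponding terms from a combination shows that the functional has weak sharp minima on $C$.

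Thus (β) holds, and $M$ is calm under all small perturbations. However, $M$ is not upper semi-Fredholm, it lacks the Aubin property, and its solution set $C\times\ell^2$ is not polyhedral.

## 6 Intersections of two sets and differentiable systems

Let $C,D\subseteq X$ be closed convex sets containing zero, and put $M(y):=\{x\in C\mid x+y\in D\}$. For small $A$, let $D_A:=(I+A)^{-1}D$. Calmness of $M_A$ is equivalent to
$$d(x,C\cap D_A)\le c\,\big(d(x,C)+d(x,D_A)\big)\qquad\text{for } x\text{ near }0. \tag{14}$$
Theorem 4.3 of [11] derives (14) from the condition on normal cones
$$\operatorname{bd}N(D_A;0)\cap-\operatorname{bd}N(C;0)=\{0\}, \tag{15}$$
provided that one of the sets is compactly epi-Lipschitzian. We can now say which hypothesis is needed.

**Corollary 6.1** *Let $X$ be separable, and suppose that $M$ is not upper semi-Fredholm. Then (15) implies (14) for all small compact $A$ if and only if $D-C$ spans a closed subspace of finite codimension and has nonempty interior in it.*

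**Proof.** We have $\operatorname{dom}M=D-C$, and $\Lambda_A=\{0\}$ means that $N(D_A;0)\cap-N(C;0)=\{0\}$.

If one of the two normal cones had an interior point, the norm would be dominated by a linear functional on $C$ or on $D$. This would give (6). So both cones coincide with their boundaries, and (15) is the condition $\Lambda_A=\{0\}$. Now apply Corollary 4.7 and Lemma 4.1. ■

**Example 6.2** In $L^2(0,1)$, consider the pointwise constraints
$$x\ge0\ \text{ on }E_1,\qquad x+Ax+y\le0\ \text{ on }E_2,$$
where $E_1,E_2$ are measurable. For $A=0$, the system has the Aubin property if $E_1\cap E_2$ is a null set. It is isolatedly calm if $E_1\cap E_2$ has full measure. In both cases, it is calm for a generic compact $A$.

In all other cases, the domain $\{y\mid y\le0\text{ on }E_1\cap E_2\}$ spans $L^2$ and has empty interior, while the solution set contains an orthonormal sequence. The system is then neither lower nor upper semi-Fredholm. For a generic compact $A$, it has no Hölder error bound and violates the Fritz John rule.

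The generic alternative also covers smooth nonconvex data.

**Corollary 6.3** *Let $C\subseteq X$ and $D\subseteq Y$ be closed convex sets containing zero. Let $g:X\to Y$ be continuous, and strictly differentiable at zero with $g(0)=0$. Put $M(y):=\{x\in C\mid\nabla g(0)x+y\in D\}$. Then*
$$y\mapsto\{x\in C\mid g(x)+Ax+y\in D\}$$
*is calm for a generic $A\in\mathcal K$ if and only if $M$ satisfies (7) or (8). If $M$ is neither upper nor lower semi-Fredholm, calmness holds only for a meagre set of $A\in\mathcal K$.*

**Proof.** The multifunction in question is $M_{A+h}$, where $h:=g-\nabla g(0)$ has arbitrarily small Lipschitz constants near zero. Apply Theorem 3.2(b) to $h$ and to $-h$. It shows that $M_{A+h}$ has the conical Aubin property exactly when $M_A$ has it, that is, when $A\in\mathcal W$. The assertions follow from Corollary 3.3, applied to $M_h$, and Theorem 4.5. ■

## 7 Conclusion

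For convex systems, the alternative behind the boundary conditions of [11] accounts for all calm linear perturbations except a meagre set. Theorem 4.5 decides whether it holds for a generic compact perturbation. Where it fails, one generically cannot fall back on Hölder error bounds or, in separable spaces, on Fritz John multipliers.

The results have two limits. They concern unstructured perturbations, so a smaller class of perturbations may preserve calmness more often. Moreover, Theorem 5.4 is restricted to cones and excludes systems that are both upper and lower semi-Fredholm, in particular those in which both spaces are finite-dimensional. The proof shows that (α), (β) and (γ) remain sufficient for such cones, but we make no claim of necessity there.
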